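# Almost-Global Attitude Control of Asymmetric Targets by Laser Timing Alone during Full-Rate Formation Deorbit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the schedule by which a chaser shares its power between an ablation laser and a thruster can also control the attitudes of the targets being deorbited, with no loss of descent rate or propellant. The model combines linear relative motion at constant mean motion with nonlinear attitude motion under gravity gradient torque. The forces are known and constant, and they can be switched without a minimum dwell time. The laser is always aimed at the leading point of a target, so its force is exactly retrograde. The support function of each target is assumed to be the maximum of finitely many analytic functions, none of which is constant or shares an axis of revolution with the inertia tensor. Any number of such targets can then be steered exactly between almost any two states of attitude and spin. The maneuver has finitely many switches and arbitrarily small formation error, and it lowers the semi-major axes at the maximum mean rate. For analytic support functions, the symmetry condition is also necessary. For a class of convex targets that includes rounded polyhedra, fast tumbling is reduced below a fixed threshold in a time of optimal order.

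## 1. Introduction

Laser ablation allows a chaser satellite to decelerate debris without touching it. The chaser has to descend with its target to remain within laser range. Isobe et al. (2026a) studied this powered formation under the constraint that the laser and the electric thruster cannot run together. They obtained maneuver timings and directions that restore the formation once per revolution, and they left the optimization of time or fuel and the removal of several targets as future work. Related studies treat an uncertain force magnitude (Isobe et al., 2026b) and the geometry of multi-target formations (Isobe et al., n.d.).

The target in Isobe et al. (2026a) is a point mass that receives a retrograde force. Actual debris tumbles. The ablation force is normal to the irradiated surface, so it depends on the attitude and also changes the spin (Liedahl et al., 2013). Rotation control by ablation has been designed and simulated by Vetrisano et al. (2016), Sakai et al. (2022), and Marcus et al. (2024). For a deorbit mission, a basic question remains: how much descent rate, propellant, and formation accuracy must be given up to control the rotation of the targets, and for which shapes is such control possible?

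Controllability of rotating bodies is usually proved from a Lie bracket condition and the recurrence of the free motion (Lobry, 1974; Bonnard, 1981). This method has been applied to spacecraft with onboard actuators (Crouch, 1984; Lian et al., 1994) and to ensembles of rigid bodies (Agrachev et al., 2016). Caillau et al. (2024) treated constrained inputs with a periodic drift, and Kumar et al. (2018) treated linear systems that share one control channel. These results do not directly apply here. The free relative motion drifts, the inputs are one-sided and mutually exclusive, the torque can be discontinuous in the attitude, and the formation error has to remain small.

This paper proves that, in the model of Sections 2 and 3 and under an explicit shape condition, nothing has to be given up. A single switching signal controls all $6N$ rotational states of $N$ targets outside a null set, while the formation descends as fast as point masses could (Theorem 1). For analytic support functions, the only exceptions are a sphere about the center of mass and a shape that has a common axis of revolution with its inertia tensor. Under a separate condition, which convex rounded polyhedra satisfy, the time needed to remove fast tumbling is of the order of the sum of the initial spin rates (Theorem 2). The main new device is an exclusive switching law that makes the entire formation a Hamiltonian system with compact energy levels.

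Section 2 gives the dynamics and the known results that are used. Section 3 derives the equations in powered flight and the maximum descent rate. Sections 4 and 5 prove the two theorems, Section 6 gives a numerical example, and Section 7 concludes. Three geometric arguments are placed in the appendices.

## 2. Preliminaries

### 2.1 Relative motion

The Hill frame has radial, along-track, and normal unit vectors $e_R,e_T,e_N$ and rotates at a constant mean motion $n>0$. The chaser has index $0$, and the targets have indices $1,\dots,N$. In *mode* $0$ the thruster acts on the chaser, and in mode $i\ge1$ the laser acts on target $i$. The force in mode $i$ has constant magnitude $F_i>0$ and gives the acceleration $f_i=F_i/m_i$.

A *schedule* selects one mode at each time and has finitely many switches. Let $\sigma_i(t)\in\{0,1\}$ indicate mode $i$. When all forces point along $-e_T$, the position of target $i$ relative to the chaser obeys the Hill–Clohessy–Wiltshire equations

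$$
\ddot x-2n\dot y-3n^2x=0,\qquad \ddot y+2n\dot x=f_0\sigma_0-f_i\sigma_i,\qquad \ddot z+n^2z=0. \tag{1}
$$

In the same approximation, the semi-major axis of each body changes at $2/n$ times its along-track acceleration.

The desired formation is any bounded unforced solution of Eq. (1) that keeps the chaser ahead of the targets, with a margin for collision, laser range, and obstruction of the beam. The bodies start in this formation.

### 2.2 Attitude motion

The target index is omitted when one target is considered. Let $r,\tau,\nu$ be the body components of $e_R,e_T,e_N$. Let $I$ be the inertia tensor, $M$ the angular momentum in the body frame, and $\Omega=I^{-1}M-n\nu$ the angular velocity relative to the Hill frame. For a solid body, $I_*=\frac12(\operatorname{tr}I)\,\mathrm{Id}-I=\int xx^T dm$ is positive definite. Under an applied torque $\mathcal T$,

$$
\dot M=M\times I^{-1}M+3n^2\,r\times Ir+\mathcal T,\qquad \dot v=v\times\Omega\quad(v=r,\tau,\nu). \tag{2}
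$$

The state space is $\mathcal P=T^*SO(3)=SO(3)\times\mathbb R^3$. For $\mathcal T=0$, Eq. (2) is Hamiltonian with

$$
E=\tfrac12M\cdot I^{-1}M-nM\cdot\nu+\tfrac32n^2\,r\cdot Ir. \tag{3}
$$

In general, $\dot E=\Omega\cdot\mathcal T$. The Hamiltonian vector field of a function $\phi$ is denoted by $X_\phi$, with $X_\phi\psi=\{\psi,\phi\}$. If $\phi$ depends only on $\tau$, then $X_\phi$ is the pure torque $\tau\times\nabla\phi$.

On the time scale of a fast spin, Eq. (2) tends to the torque-free equations

$$
\dot M=M\times I^{-1}M,\qquad \dot\tau=\tau\times I^{-1}M. \tag{4}
$$

### 2.3 Known results

Suppose that finitely many smooth vector fields on an open set $O$ are *bracket generating*, that is, their Lie algebra spans every tangent space. Then the following hold (Agrachev and Sachkov, 2004, Chapters 5 and 8).

* **Chow's theorem.** Any two points in a component of $O$ are joined in $O$ by finitely many forward and backward integral arcs.
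* **Krener's theorem.** The points reached from a given point by finitely many forward arcs, within any given neighborhood and any given positive time, contain an open set. The same holds for backward arcs.

The **superposition principle** (Ambrosio et al., 2008, Theorem 8.2.1) is used in the following form. Let $b$ be a bounded Borel vector field on $\mathbb R^d$, and let $\mu$ be a probability measure with $\int b\cdot\nabla\phi\,d\mu=0$ for all test functions $\phi$. For every $T>0$, there is a probability measure on the absolutely continuous solutions of $\dot Z=b(Z)$ on $[0,T]$ under which every $Z(t)$ has law $\mu$.

Two facts on analytic functions are also needed (Bierstone and Milman, 1988). An analytic set is a locally finite union of analytic submanifolds. Moreover, if $h$ is analytic on $S^2$ and $c\in\mathbb R$, the Łojasiewicz inequality $|dh|\ge k|h-c|^{q}$ holds wherever $|h-c|$ is small, for some $k>0$ and $0<q<1$.

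## 3. Equations of motion in powered flight

### 3.1 Formulation

A target is a compact solid $K$ with $C^1$ boundary and center of mass at the origin. It need not be convex. Its support function is

$$
h(\tau)=\max_{x\in K}x\cdot\tau .
$$

The laser is aimed at a point $x$ where this maximum is attained, called a *leading point*. The target cannot hide this point from a chaser beyond the supporting plane. The outward normal there is $\tau$, so the ablation force is exactly $-Fe_T$ at every attitude.

The torque is $F\,\tau\times x$. The function $h$ is convex and Lipschitz on $\mathbb R^3$, and $x=\nabla h(\tau)$ wherever $h$ is differentiable. The attitude therefore has the Hamiltonian

$$
E+\sigma(t)Fh(\tau). \tag{5}
$$

The term $Fh$ is the classical potential of a body pressed against a frictionless plane. A *trajectory* means an absolutely continuous solution for a schedule and a measurable choice of leading points.

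### 3.2 Analytical solution and maximum descent rate

Define

$$
\bar f=\Big(\sum_{i=0}^N\frac1{f_i}\Big)^{-1},\qquad p_i=\frac{\bar f}{f_i},\qquad p_*=\min_i p_i ,
$$

so that $\sum p_i=1$. For $i=1,\dots,N$, introduce the variables

$$
\ddot\alpha_i=\sigma_i-p_i,\qquad \ddot\beta_i+n^2\beta_i=\sigma_i-p_i, \tag{6}
$$

and collect them in $\xi=(\alpha_i,\dot\alpha_i,\beta_i,\dot\beta_i)_{i=1}^N$. Put $\alpha_0=-\sum_{i\ge1}\alpha_i$ and $\beta_0=-\sum_{i\ge1}\beta_i$. These satisfy Eq. (6) with $i=0$.

Let $A_i=f_0\alpha_0-f_i\alpha_i$ and $B_i=f_0\beta_0-f_i\beta_i$. If $\xi(0)=0$, substitution into Eq. (1) shows that the deviation of target $i$ from the desired formation is

$$
\Delta x=\frac2n(\dot A_i-\dot B_i),\qquad \Delta y=4B_i-3A_i,\qquad \Delta z=0. \tag{7}
$$

The position and velocity errors are thus bounded by a constant times $|\xi|$.

**Definition.** A *lossless $\varepsilon$-maneuver* is a trajectory on $[0,t_f]$ with $\xi(0)=\xi(t_f)=0$ and $|\xi(t)|\le\varepsilon$ throughout.

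Such a maneuver ends exactly in the desired formation. The next statement explains its name.

**Proposition 1.** *With arbitrary force directions and at most one actuator on at a time, lowering all $N+1$ semi-major axes by $D$ requires a time of at least $nD/(2\bar f)$ and a chaser velocity increment of at least $nD/2$. A lossless maneuver lowers all of them by $D=2\bar f t_f/n$ and attains both bounds.*

*Proof.* Mode $i$ must be used for a time of at least $nD/(2f_i)$. Summation gives the first bound, and $i=0$ gives the second. In a lossless maneuver $\dot\alpha_i(t_f)=0$, so mode $i$ is used for exactly $p_it_f=nD/(2f_i)$. ∎

From here on, except in Section 6, the unit of time is chosen so that $n=1$.

## 4. Attitude control strategy

### 4.1 Assumptions and main result

**Assumption A.** On $S^2$, the support function of each target is the maximum of finitely many distinct functions that are real analytic on all of $S^2$. These functions are called *patches*.

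Ellipsoids satisfy this assumption. So does a *rounded polyhedron*, defined by

$$
h(\tau)=\varrho+\max_j v_j\cdot\tau,\qquad \varrho>0,\qquad 0\in\operatorname{int}\operatorname{conv}\{v_j\}. \tag{8}
$$

Only the convex hull of the target enters the assumption.

A patch is *exceptional* if it is constant, or if the patch and $I$ are both invariant under all rotations about one axis through the origin. When the principal moments are distinct, only constant patches are exceptional.

**Theorem 1.** *Let $N\ge1$ targets satisfy Assumption A.*

*(a) Suppose that no patch is exceptional. There are open sets $G_i\subset\mathcal P$ with null complements such that, for every $\varepsilon>0$, any two states in $G_1\times\dots\times G_N$ are joined by a lossless $\varepsilon$-maneuver.*

*(b) If some target has a single patch and this patch is exceptional, the conclusion of (a) is false. If that target is convex, the conclusion remains false with arbitrary irradiation points.*

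Part (a) covers all rounded polyhedra with distinct principal moments. For homogeneous convex targets with analytic support functions, its conclusion holds if and only if no target is a solid of revolution.

The sets $G_i$ are dense. Hence, from almost every initial tumble, the targets can be brought simultaneously as close as desired to rest at prescribed attitudes.

### 4.2 Rank condition

Fix a patch $h$. As usual for Hamiltonian control systems (van der Schaft, 1982), Lie brackets are computed through Poisson brackets. Let $\mathcal O$ be the Lie algebra of functions generated by $h,\{h,E\},\{\{h,E\},E\},\dots$, and let $\mathcal O'$ be the span of the brackets of its elements. By the Jacobi identity, $\mathcal O'$ is closed under brackets with $E$ and with $\mathcal O$. Let $S\subset\mathcal P$ be the set where the differentials of the functions in $\mathcal O'$ fail to span the cotangent space.

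**Lemma 1.** *If the patch is not exceptional, $S$ is a closed analytic set of codimension at least two.*

*Proof. Step 1: functions of $\tau$ in $\mathcal O'$.* For functions on $S^2$, define

$$
\langle\phi,\psi\rangle=(\tau\times\nabla\phi)\cdot I^{-1}(\tau\times\nabla\psi)=-\{\{\phi,E\},\psi\}. \tag{9}
$$

This is a Riemannian inner product of $d\phi$ and $d\psi$. The functions $W=\langle h,h\rangle$, $\langle h,W\rangle$, and $\langle W,W\rangle$ belong to $\mathcal O'$.

Assume first that $dh\wedge dW\not\equiv0$. Then one of $dW\wedge d\langle h,W\rangle$ and $dW\wedge d\langle W,W\rangle$ is not identically zero. Indeed, otherwise the Gram determinant $W\langle W,W\rangle-\langle h,W\rangle^2$ would be constant on each regular level circle of $W$. It vanishes where $h$ is largest on that circle. It would therefore vanish on all such circles, and hence on $S^2$, contrary to the assumption.

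*Step 2: from two torques to full rank.* Work near a state where two of these functions have independent differentials. Let $\mathcal M$ be the module over smooth functions generated by the fields $X_\phi$, $\phi\in\mathcal O'$. It is closed under Lie brackets and under brackets with $X_E$, and it contains all torques perpendicular to $\tau$.

Use the attitude and $(M_R,M_T,M_N)=(M\cdot r,M\cdot\tau,M\cdot\nu)$ as coordinates. Then $\partial_{M_R},\partial_{M_N}\in\mathcal M$. Equation (2) gives

$$
\dot M_T=-M_R+3\,\tau\cdot(r\times Ir).
$$

Taking brackets with $X_E$ shows that $\mathcal M$ contains

$$
X_1=Q_1-\partial_{M_T},\qquad X_2=Q_2,
$$

where $Q_1,Q_2$ are the fields on $SO(3)$ with body angular velocities $I^{-1}r$ and $I^{-1}\nu$.

The fields $Q_1,Q_2$ span the kernel of the one-form $\vartheta(\Omega)=I\tau\cdot\Omega$, and

$$
d\vartheta(\Omega_1,\Omega_2)=\tau\cdot\big(\Omega_1\times I\Omega_2+I\Omega_1\times\Omega_2-I(\Omega_1\times\Omega_2)\big)=2I_*\tau\cdot(\Omega_1\times\Omega_2).
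$$

For a basis of the kernel, $\Omega_1\times\Omega_2$ is a nonzero multiple of $I\tau$. Since $I_*\tau\cdot I\tau>0$, the fields $Q_1,Q_2,[Q_1,Q_2]$ form a frame on all of $SO(3)$.

Let $\varpi$ be the analytic one-form with values $1,0,0$ on this frame. The fields $X_1,X_2,[X_1,X_2]$ span the kernel of $dM_T+\varpi$ on $SO(3)\times\mathbb R$. Wherever $d\varpi\ne0$, a further bracket leaves this kernel, so $\mathcal M$ has rank six. The form $\varpi$ is not closed, because a closed one-form on $SO(3)$ is exact and therefore has a zero. Consequently,

$$
S\subset\{g=0\}
$$

for a nonzero analytic function $g$ of the attitude alone.

*Step 3: the remaining patches.* Suppose that $dh\wedge dW\equiv0$. Appendix A shows that $h$ is invariant under rotations about an axis $e$, and that $M\cdot I^{-1}M$ is a multiple of $|M|^2$ on $e^\perp$. Since the patch is not exceptional, $I$ is not invariant under these rotations. Appendix B then gives

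$$
S\subset\{g=0\}\cup\{M\cdot e=0\},
$$

again with a nonzero analytic function $g$ of the attitude.

*Step 4: codimension.* The set $S$ is defined by the vanishing of analytic minors. It is invariant under the flow $\Phi_t$ of $X_E$. Indeed, if a tangent vector $w$ annihilates $\mathcal O'$, then for $\phi\in\mathcal O'$ the analytic function $t\mapsto w(\phi\circ\Phi_t)$ has zero Taylor series.

If $S$ had dimension five, $X_E$ would be tangent to an open piece of one of two kinds of hypersurface.

* The first is $\Sigma\times\mathbb R^3$, with $\Sigma$ a surface in $SO(3)$. Tangency is impossible because $\Omega$ ranges over an open set at a fixed attitude.
* The second is $\{M\cdot e=0\}$ in the case of Step 3. On this set $I^{-1}M\in\operatorname{span}(M,e)$, so $\dot M\cdot e=3e\cdot(r\times Ir)$. This analytic function of the attitude is not identically zero, because $I$ is not invariant about $e$.

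Hence $\dim S\le4$. ∎

The *cell* of a patch is the open subset of $S^2$ where it exceeds all other patches. The cells cover $S^2$ up to a null set. Define $G_i$ as the set of states of target $i$ for which $\tau$ lies in a cell and the state is outside the set $S$ of that patch. Then $G_i$ is open and has a null complement. By Lemma 1, its part above each component of a cell is connected.

Let $Z\in\mathcal P^N\times\mathbb R^{4N}$ consist of the rotational states and $\xi$. Let $Y_j$ be the vector field of Eqs. (5) and (6) in mode $j$. For $0<\delta\le1$, put

$$
O_\delta=G_1\times\dots\times G_N\times\{|\xi|<\delta\}.
$$

**Lemma 2.** *Under the hypothesis of Theorem 1(a), the fields $Y_0,\dots,Y_N$ are smooth and bracket generating on $O_\delta$.*

*Proof.* On $O_\delta$, each support function coincides locally with a patch. For $j\ge1$,

$$
Y_j-Y_0=F_jX_{h_j}+\partial_{\dot\alpha_j}+\partial_{\dot\beta_j}.
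$$

Its repeated brackets with $Y_0$ are, up to sign, $F_j$ times the Hamiltonian fields of the generators of $\mathcal O$, plus constant vectors in the $j$th block of $\xi$. In brackets among these fields, the constant vectors disappear. This yields all $X_\phi$ with $\phi\in\mathcal O'$, which span the six rotational directions of target $j$.

The constant vectors are, up to sign, the columns of the Kalman matrix of the $j$th block of Eq. (6). They span that block, because the double integrator and the oscillator are each controllable and have disjoint spectra. ∎

### 4.3 Recurrent switching law

Each mode on its own destroys the formation. The next lemma embeds any mode in a recurrent motion that preserves the formation. It does not need Assumption A.

**Lemma 3.** *There is a constant $\kappa\ge1$, depending only on $p_0,\dots,p_N$, with the following property. Let $Z^*$ satisfy $|\xi^*|<\delta\le1$, and let $j$ be a mode. Then $Z^*$ has a neighborhood $V$ such that, for every nonempty open $B\subset V$, some trajectory of duration at least $1$ starts and ends in $B$, satisfies $|\xi|\le\kappa\delta$, and uses mode $j$ whenever it is in $V$.*

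*Proof. Step 1: the law.* For a large number $\Lambda$, define the indices

$$
s_0=0,\qquad s_i=F_ih_i(\tau_i)-\Lambda(\alpha_i+\beta_i)-c_i\quad(i\ge1). \tag{10}
$$

Choose the constants $c_i$ so that, at $Z^*$, all $|s_i|\le1$ and $s_j$ is the strict maximum. The law selects the mode with the largest index.

Regard $\Lambda\dot\alpha_i$ and $\Lambda\dot\beta_i$ as the momenta conjugate to $\alpha_i$ and $\beta_i$. Define the locally Lipschitz function

$$
\mathcal H=\sum_{i=1}^N\Big[E_i+p_iF_ih_i+\frac\Lambda2\big(\dot\alpha_i^2+\dot\beta_i^2+\beta_i^2\big)\Big]+\Psi,\qquad
\Psi=\max_{0\le i\le N}s_i-\sum_{i=0}^Np_is_i. \tag{11}
$$

Where $s_k$ is the strict maximum, the terms containing the $h_i$ reduce to $F_kh_k$, or to zero if $k=0$. For $i\ge1$, also

$$
-\partial_{\alpha_i}\Psi=-\partial_{\beta_i}\Psi=\Lambda(\delta_{ik}-p_i).
$$

Thus $X_{\mathcal H}=Y_k$ almost everywhere in this region.

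*Step 2: confinement.* Let $\mathcal K=\{\mathcal H\le\mathcal H(Z^*)+1\}$. Because $s_0=0$,

$$
\Psi=\sum_ip_i(\max_k s_k-s_i)\ge p_*\max_i|s_i|.
$$

The rotational terms in Eq. (11) are bounded below. Moreover, $\mathcal H(Z^*)\le C+\Lambda\delta^2/2$ with $C$ independent of $\Lambda$. For large $\Lambda$, every point of $\mathcal K$ therefore satisfies

$$
\sum_i(\dot\alpha_i^2+\dot\beta_i^2+\beta_i^2)\le2\delta^2,\qquad
|\alpha_i+\beta_i-\alpha_i^*-\beta_i^*|\le2\delta^2/p_*.
$$

Hence $|\xi|\le\kappa\delta$ on $\mathcal K$. Fix such a $\Lambda$. The set $\mathcal K$ is compact, since each $E_i$ grows quadratically in $M_i$.

*Step 3: an invariant measure.* Let $\chi(u)=\max(\mathcal H(Z^*)+1-u,0)$, and let $\mu$ be the probability measure proportional to $\chi(\mathcal H)$ times Liouville volume. For smooth $\phi$, integration against Liouville volume gives

$$
\int\{\phi,\mathcal H\}\chi(\mathcal H)=\tfrac12\int X_\phi\big(\chi(\mathcal H)^2\big)=0,
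$$

because $X_\phi$ preserves volume and $\chi(\mathcal H)^2$ is Lipschitz with compact support.

Embed the state space in a Euclidean space. Set $b=X_{\mathcal H}$ on $\mathcal K$, except on the null set where two indices tie or some $h_i$ is not differentiable, and set $b=0$ elsewhere. For an integer $T$, the superposition principle gives a random solution on $[0,T]$ with law $\mu$ at each time. Almost surely it stays in $\mathcal K$. By Fubini's theorem, it almost surely avoids the null set at almost every time, so it obeys the switching law.

*Step 4: finitely many switches.* Fix $i\ne k$ and let $d=s_i-s_k$. Along these solutions, $d$ is Lipschitz in time with a uniform constant $L$. It is also affine, with slope $\pm\Lambda$, in one of the variables $\alpha_l$. Hence $\mu(|d|<\gamma)\le C\gamma$ for all $\gamma>0$.

If $d(Z(t))$ has at least $q$ zeros, then $|d|<\gamma$ for a total time of at least $q\gamma/L$ once $\gamma$ is small. Fatou's lemma gives

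$$
\mathbb E\,\#\{t\in[0,T]:d(Z(t))=0\}\le\liminf_{\gamma\to0}\frac{LT}{\gamma}\,\mu(|d|<\gamma)<\infty .
$$

Almost every solution is therefore a trajectory with finitely many switches.

*Step 5: return.* Let $V$ be a neighborhood of $Z^*$ on which $s_j$ is the strict maximum and $\chi(\mathcal H)>0$. For a nonempty open $B\subset V$, take $T>1/\mu(B)$. The events $\{Z(k)\in B\}$, $k=0,\dots,T$, each have probability $\mu(B)$. Two of them intersect with positive probability, which gives the required trajectory. ∎

### 4.4 Proof of Theorem 1

The first lemma adapts the argument of Lobry and Bonnard to the recurrence just obtained.

**Lemma 4.** *Under the hypothesis of Theorem 1(a), any two points $Z_0,Z_1$ in one component of $O_\delta$ are joined by a trajectory with $|\xi|\le\kappa\delta$.*

*Proof.* Let $\mathcal A$ be the set of points of $O_\delta$ reached from $Z_0$ by such trajectories, and let $\overline{\mathcal A}$ be its closure in $O_\delta$. By Lemma 2 and Krener's theorem, the interior of $\mathcal A$ is dense in $\overline{\mathcal A}$. The set $\overline{\mathcal A}$ is forward invariant under the local flow $\Phi^j_t$ of each $Y_j$ in $O_\delta$.

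To prove backward invariance, take $Z^*\in\overline{\mathcal A}$ and a mode $j$. Take $V\subset O_\delta$ from Lemma 3. Choose $0<t_0<1$ so that the backward $Y_j$ arcs of length $t_0$ from all points near $Z^*$ stay in $V$.

There are open sets $B\subset\mathcal A$ within any given distance of $Z^*$. A returning trajectory from Lemma 3 starts in $B$, so all its points in $O_\delta$ belong to $\mathcal A$. By uniqueness for the smooth field $Y_j$, it follows $Y_j$ during its last $t_0$ units of time. Thus $\Phi^j_{-t}(B)$ meets $\mathcal A$ for $0\le t\le t_0$. Letting $B$ approach $Z^*$ gives $\Phi^j_{-t}(Z^*)\in\overline{\mathcal A}$.

The closed set $\overline{\mathcal A}$ is therefore invariant in both time directions. By Chow's theorem it contains the component of $Z_0$. By Krener's theorem, $Z_1$ can be reached from every point of some open subset of this component. That subset meets $\mathcal A$, so $Z_1\in\mathcal A$. ∎

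*Proof of (a).* Take $\delta\le\min(1,\varepsilon/\kappa)$. By Lemma 4, it suffices to find, for any two components of $O_\delta$, a trajectory with $|\xi|<\delta$ from some point of the first to some point of the second.

For each target, the two components specify two components of cells. Choose an attitude above each. By the Hopf–Rinow theorem on $SO(3)$, a torque-free rotation of duration $1$ joins these attitudes. Let $M^0$ be its initial angular momentum.

Start instead with $M^0/t$ and use mode $0$ for a time $t$. After rescaling time by $t$, Eq. (2) tends to the torque-free equations as $t\to0$. For all small $t$, the final attitude thus lies above the required cell component. A small change of the initial state puts both endpoints in $G_i$, since $G_i$ has a null complement and the flow in mode $0$ is a diffeomorphism.

One small $t$ works for all targets. Starting from $\xi=0$, it also keeps $|\xi|<\delta$. This proves (a).

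*Proof of (b).* If $h$ is constant, the laser torque vanishes and $E$ is conserved. If $h$ and $I$ are invariant about $e$, every term of $\dot M$ in Eq. (2) is perpendicular to $e$, so $M\cdot e$ is conserved. Neither function is constant on a set of full measure.

A convex target of these kinds is, respectively, a ball about the origin or a solid of revolution about $e$. The same quantity is then conserved under a normal force at any surface point. ∎

## 5. Maneuver strategy for fast tumbling

Theorem 1 gives no bound on the duration. This section constructs a lossless maneuver that removes fast tumbling in a time of optimal order. Assumption A is replaced by the following condition.

**Assumption B.** Each target is convex, and $h(\tau(t))$ is nonconstant on $t\ge0$ along every solution of Eq. (4) with $M\ne0$ and $M\cdot\tau=0$.

Appendix C verifies this for every convex rounded polyhedron, whatever its inertia tensor.

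**Theorem 2.** *Under Assumption B, there are constants $c,C>0$, depending only on the bodies, the forces, and the orbit, such that the following hold.*

*(a) For every $\varepsilon>0$ there are constants $\omega_\varepsilon$ and $t_\varepsilon$ such that, from every initial rotational state, a lossless $\varepsilon$-maneuver of duration at most*
$$
C\sum_{i=1}^N|\Omega_i(0)|+t_\varepsilon
$$
*ends with all $|\Omega_i|\le\omega_\varepsilon$.*

*(b) Any schedule, with any irradiation points, that ends with all $|\Omega_i|\le\omega$ has a duration of at least $c\sum_i|\Omega_i(0)|-C(1+\omega)$.*

*Proof.* For a large constant $C_0$, the quantity $\sqrt{E_i+C_0}$ is comparable to $1+|\Omega_i|$. Since $\dot E_i=\Omega_i\cdot\mathcal T_i$, its derivative is bounded in modulus by a constant times $\sigma_i$. Summation over $i$ proves (b). The proof of (a) has four steps.

*Step 1: realizing a plan.* A *plan* consists of functions $u_k(t)$ with $\sum_ku_k=0$ and $p_k+u_k\ge0$. Divide time into slots of length at most $\gamma$. In each slot, use mode $k$ for a time equal to the integral of $p_k+u_k$ over the slot. Then

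$$
\Big|\int_0^t(\sigma_k-p_k-u_k)\,dt'\Big|\le\gamma .
$$

A trajectory exists by the standard existence theorem for differential inclusions, because the set of leading points is convex, compact, and upper semicontinuous in $\tau$.

On a fixed horizon, the bounded torques give a bound on $\ddot\tau_k$ that is independent of the schedule. Hence $h_k(\tau_k(t))=\max_xx\cdot\tau_k(t)$ is Lipschitz and semiconvex in $t$, and $\dot h_k$ has uniformly bounded variation.

The energy $H_k=E_k+p_kF_kh_k$ satisfies $\dot H_k=-F_k(\sigma_k-p_k)\dot h_k$. Integration by parts gives

$$
H_k(t)=\widetilde H_k(t)+O(\gamma),\qquad \widetilde H_k(t)=H_k(0)-F_k\int_0^tu_k\dot h_k\,dt'. \tag{12}
$$

Likewise, $\xi$ differs by $O(\gamma)$ from the solution of Eq. (6) with inputs $u_i$. The error constants depend on the initial state and the horizon, but not on the plan. Take $\gamma$ small enough that the errors in Eq. (12) are below $1$ on the horizon stated in (a).

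*Step 2: one burst.* Consider target $i$ and a solution of Eq. (4) with $|M|=1$ and $M\cdot\tau=0$. The function $h(\tau(s))$ is bounded and nonconstant on $s\ge0$, so it is not a polynomial. Its fifth distributional derivative is therefore nonzero. Hence there is $\zeta\in C_c^\infty(0,\infty)$ with

$$
|\zeta^{(4)}|\le p_*/2,\qquad \int\zeta^{(5)}(s)\,h(\tau(s))\,ds<0.
$$

By compactness, there are $L>0$, $0<\eta\le1$, and finitely many such functions supported in $(0,L)$ with the following property. For each initial state with $|M|=1$ and $|M\cdot\tau|\le\eta$, one of them makes the integral at most $-2\eta$.

Suppose that at time $t_0$ the actual state has $|M|=\rho$ and $|M\cdot\tau|\le\eta\rho$. Choose $\zeta$ for $(\tau,M/\rho)$. For a time $L/\rho$, apply the *burst*

$$
u_i=-u_0=\zeta^{(4)}(s)+\rho^{-2}\zeta''(s),\qquad s=\rho(t-t_0), \tag{13}
$$

with all other $u_k=0$. This is a plan when $\rho$ is large. Its response in Eq. (6) is

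$$
\alpha_i=\rho^{-2}\zeta''+\rho^{-4}\zeta,\qquad \beta_i=\rho^{-2}\zeta''.
$$

The planned $\xi$ is thus $O(1/\rho)$ and returns to zero.

In the variable $s$, the actual $(\tau,M/\rho)$ stays within $O(1/\rho)$ of the solution of Eq. (4) on $[0,L]$. For large $\rho$, the burst therefore changes $\widetilde H_i$ by

$$
F_i\int(\zeta^{(5)}+\rho^{-2}\zeta''')\,h\,ds\le-F_i\eta. \tag{14}
$$

*Step 3: one revolution.* Suppose that $|M|=\rho$ is large at the start of a revolution. During the revolution, the inertial angular momentum changes by $O(1)$. Since $e_T$ reverses in half a revolution, $M\cdot\tau=O(1)$ at some time in the first half. Also, $|d(M\cdot\tau)/dt|\le\rho+O(1)$. Thus $|M\cdot\tau|\le\eta|M|$ during the following interval of length $\eta/2$.

Test this condition at the ends of slots and of bursts. Start a burst whenever the condition holds, no burst is running, and the burst fits in the revolution. Use $u=0$ between bursts. For small $\gamma$, at least $\eta\rho/(4L)$ bursts are made.

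Since $\widetilde H_i$ is comparable to $\rho^2$, Eq. (14) shows that $\sqrt{\widetilde H_i}$ decreases by at least a fixed positive amount per revolution. This holds as long as $\rho\ge\rho_\varepsilon$, where the threshold $\rho_\varepsilon$ is also chosen to keep the planned $|\xi|$ below $\varepsilon/2$.

Treat the targets one after another, leaving each at the first revolution that starts with $|M|<\rho_\varepsilon$. By Eq. (12), the energies of the other targets change by at most $2$ in the meantime. After a time of at most $C\sum_i|\Omega_i(0)|+C$, all spins are bounded independently of the initial state, and $\xi=O(\gamma)$.

*Step 4: exact return.* Lemmas 2–4 also apply to Eq. (6) alone, with the rotational variables omitted. By Krener's theorem, there is an open set near $\xi=0$ from which $0$ is reached within time $1$ with $|\xi|\le\varepsilon$. By Lemma 4, one fixed schedule carries $0$ into this set with $|\xi|\le\varepsilon/2$. The same schedule carries a neighborhood of $0$ into the set with $|\xi|\le\varepsilon$.

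For small $\gamma$, the remaining error is therefore removed in a time bounded independently of the initial state. The spins change by a bounded amount during that time. This proves (a). ∎

## 6. Numerical example

This section illustrates the magnitudes involved and is not used in the proofs. The parameters are those of Isobe et al. (2026a): a semi-major axis of 7578.14 km, masses of 150 kg, a thrust of 10 mN, and an ablation force of 0.72 mN. Table 1 lists the optimum from Proposition 1.

**Table 1.** Maximum descent rate.

| Targets, $N$ | Thruster share, $p_0$ | Decay of each semi-major axis [m/day] |
|---|---|---|
| 1 | 6.7% | 808 |
| 2 | 3.5% | 418 |
| 5 | 1.4% | 171 |

For comparison, the faster strategy of Isobe et al. (2026a) irradiates one target for half of each revolution and gives about 404 m/day.

Consider one homogeneous $1\times1\times1.3$ m box with slightly rounded edges. It spins at 1 rpm about its long axis, which is parallel to $e_N$, and the corresponding moment of inertia is 25 kg m². The laser is aimed at the middle of the leading edge. The thruster is used during the last fraction $p_0$ of each quarter turn, just before a face points forward.

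With $\varphi_0=\pi p_0/2$, the support function has a net increase of $\frac12(\cos\varphi_0+\sin\varphi_0-1)\approx0.050$ m during each laser interval. The averaged braking torque is then about $2.3\times10^{-5}$ N m. This estimate suggests that most of the spin is removed in about 1.3 days at the full descent rate. The initial thruster pulses last about 1 s, so switching speed is the relevant hardware requirement.

## 7. Conclusions

This paper studied the attitudes of several targets deorbited by one chaser whose laser and thruster operate exclusively. Aiming at the leading point keeps the force retrograde and turns the support function into a potential. For targets whose analytic patches are not exceptional, the schedule alone joins almost any two rotational states, with the optimal descent rate and chaser velocity increment and with arbitrarily small formation error. For analytic support functions, the exceptions were determined completely. Under Assumption B, fast tumbling is reduced below a fixed threshold in a time of optimal order.

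The results assume constant mean motion, known shapes and forces, a point-like laser spot, and no minimum dwell time. Theorem 1 does not bound the duration or the number of switches. It also leaves undecided the targets with several patches of which some are exceptional, such as a homogeneous rounded cube, although Theorem 2 covers that example. Minimum dwell times and uncertain forces are the next questions to address.

## Appendix A. Patches with $dh\wedge dW\equiv0$

**Claim.** *Let $h$ be analytic and nonconstant on $S^2$, with $dh\wedge dW\equiv0$. Then $h$ is invariant about an axis $e$, and $M\cdot I^{-1}M$ is a multiple of $|M|^2$ on $e^\perp$.*

*Proof.* Give $S^2$ the metric of Eq. (9). Under $M=\lambda\times\tau$, where $\lambda$ is the covector, its unit-speed geodesic flow is Eq. (4) with $M\cdot\tau=0$ and $M\cdot I^{-1}M=1$.

Take a regular level circle $\mathcal C$ of $h$. Near $\mathcal C$, $W$ is a function of $h$. The unit gradient lines are therefore geodesics, as for any transnormal function (Wang, 1987). Let $(\tau,\lambda)(s,t)$ be these geodesics, where $s$ parametrizes $\mathcal C$. For a nonconstant analytic function $v$,

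$$
h(\tau(s,t))=v(t),\qquad dh(\tau(s,t))=v'(t)\,\lambda(s,t). \tag{A.1}
$$

These identities hold for small $t$, and hence for all $t$ by analyticity. For fixed $t$, the curve $\Gamma_t=\{(\tau,\lambda)(s,t)\}$ is an embedded circle in the unit cotangent bundle.

*Scalar inertia.* The metric is round. If $v'(t)\ne0$ and $\partial_s\tau=0$, Eq. (A.1) gives $\partial_s\lambda=0$, which is impossible. Every focal time is thus a zero of $v'$. These zeros are isolated, and the first focal time is a continuous, strictly monotone function of the curvature of $\mathcal C$. Hence $\mathcal C$ has constant curvature and is a round circle. By Eq. (A.1), $h$ is invariant about its axis.

*Nonscalar inertia.* First, $v(t)$ has no limit $c$ as $t\to\infty$. Otherwise, since $|v'|=|dh|$, the Łojasiewicz inequality would bound the derivative of $|v-c|^{1-q}$ away from zero at all large times where $v\ne c$. This excludes an unbounded interval on which $v\neq c$. By Rolle's theorem, it also excludes such an interval between two large zeros of $v-c$. Thus $v$ would be eventually constant, a contradiction.

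Consequently, $v$ takes some regular value of $h$ at arbitrarily large times. At each such time, Eq. (A.1) shows that $\Gamma_t$ is one of the finitely many circles formed by the covectors $\pm dh/|dh|$ over that level set. Two of these circles coincide. Therefore $\Gamma_\ell=\Gamma_0$ for some $\ell>0$.

Let $I_1\le I_2\le I_3$ be the principal moments. The first integral $|M|^2\in[I_1,I_3]$ is constant on $\Gamma_0$. Otherwise it would take an interval of values, each at finitely many points, and the time-$\ell$ map would permute these points. The period of Euler's equation would then be a rational multiple of $\ell$ throughout an interval of values of $|M|^2$. This is impossible, because on each nonempty interval $(I_1,I_2)$ or $(I_2,I_3)$ the period is analytic and tends to infinity at $I_2$ (Landau and Lifshitz, 1976, §37).

On $\Gamma_0$, the vector $M$ is a nowhere vanishing tangent field of the closed curve $\mathcal C$. It cannot remain in an open half-space. However, $|M|^2>I_2$ implies $M_3\ne0$, and $|M|^2<I_2$ implies $M_1\ne0$. Hence $|M|^2=I_2$, that is,

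$$
(I_2/I_1-1)M_1^2=(1-I_2/I_3)M_3^2 .
$$

This equation defines one or two planes. Each is invariant under Euler's equation, and $M\cdot I^{-1}M=|M|^2/I_2$ on each. By analyticity, $M(s,0)$ lies in a single such plane $e^\perp$, and then so does $M(s,t)$. Equation (A.1) gives $e\cdot(\tau\times\nabla h)=0$ on an open set, and hence everywhere. ∎

## Appendix B. Rank in the Hess case

Let $h$ and $e$ be as in Appendix A, and suppose that $I$ is not invariant about $e$. This is the inertia condition of the classical Hess top. In suitable body axes with third axis $e$,

$$
M\cdot I^{-1}M=A(M_1^2+M_2^2)+2BM_1M_3+DM_3^2,\qquad A>0,\quad B\ne0.
$$

Use 3–1–3 Euler angles $(\psi,\theta,\varphi)$ relative to the frame $(e_N,e_R,e_T)$, with conjugate momenta $p_\psi,p_\theta,p_\varphi$. Then $e\cdot\tau=\cos\theta$, $M_3=p_\varphi$, and

$$
\begin{aligned}
M_1&=p_\theta\cos\varphi+\frac{p_\psi-p_\varphi\cos\theta}{\sin\theta}\sin\varphi,\\
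M_1^2+M_2^2&=p_\theta^2+\frac{(p_\psi-p_\varphi\cos\theta)^2}{\sin^2\theta},\\
M\cdot\nu&=p_\theta\cos\psi+\frac{p_\varphi-p_\psi\cos\theta}{\sin\theta}\sin\psi.
\end{aligned}
$$

It follows that

$$
\widetilde E:=E\sin^2\theta=\tfrac A2(p_\psi-p_\varphi\cos\theta)^2+U\sin\theta, \tag{B.1}
$$

where $U$ is analytic for all real values of the six coordinates. Also,

$$
P:=\{\theta,E\}=Ap_\theta+Bp_\varphi\cos\varphi-\cos\psi .
$$

The function $W=A(dh/d\theta)^2$ depends only on $\theta$. It is nonconstant, since it vanishes at the maximum of $h$ but not identically. Take a state with

$$
W'(\theta)\sin\theta\,\cos\psi\,\cos\varphi\;p_\varphi\ne0, \tag{B.2}
$$

and let $w$ be a tangent vector there that annihilates $\mathcal O'$. It remains to show that $w=0$.

Consider the germs that are analytic functions of finitely many elements of $\mathcal O'$. They are annihilated by $w$, and they are closed under mutual brackets and under brackets with $E$. They include $\theta$, because $W'\ne0$. They therefore include $P$, $\{E,P\}$, $\{\{E,P\},P\}$, and so on.

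Let $\Phi_t$ be the flow of $X_P$, which is complete in these coordinates. The preceding paragraph shows that $w(E\circ\Phi_t)$ is constant for small $t$. Since $\theta\circ\Phi_t=\theta+At$ and $w\theta=0$,

$$
w(\widetilde E\circ\Phi_t)=(wE)\sin^2(\theta+At). \tag{B.3}
$$

Both sides are analytic for all real $t$, so Eq. (B.3) holds for all $t$.

Put $u_\pm=p_\varphi(1\pm\sin\varphi)/2$. Along $\Phi_t$, the angle $\psi$ is constant, $\dot p_\psi=-\sin\psi$, and $\dot u_\pm=\pm Bu_\pm$. Evaluate Eq. (B.3) at the fixed times $t_k=(k\pi-\theta)/A$, $k\in\mathbb Z$. Equation (B.1) and $w\theta=0$ give $l_k\,w(l_k)=0$, where

$$
l_k=p_\psi-t_k\sin\psi-(-1)^k\big(u_+e^{Bt_k}+u_-e^{-Bt_k}\big).
$$

By Eq. (B.2), both $u_\pm$ are nonzero. For large $|k|$ it follows that $l_k\ne0$, so $w(l_k)=0$. Comparing growth rates as $k\to\pm\infty$ gives

$$
wu_+=wu_-=w(\sin\psi)=wp_\psi=0.
$$

Together with $w\theta=wP=0$ and Eq. (B.2), this gives $w=0$.

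Finally, $\sin\theta\cos\psi$ and $\sin\theta\cos\varphi$ are, up to sign, entries of the attitude matrix. Their product with $\langle W,W\rangle$ is the analytic function $g$ required in Step 3 of Lemma 1. ∎

## Appendix C. Assumption B for rounded polyhedra

Suppose that the function in Eq. (8) is constant for $t\ge0$ along a solution of Eq. (4) with $M\ne0$ and $M\cdot\tau=0$. By analyticity, one vertex $v$ satisfies $v\cdot\tau(t)=c>0$ for all $t$. The velocity $\dot\tau$ cannot vanish, since $I^{-1}M\parallel\tau$ would give $M\cdot\tau\ne0$. By compactness, the speed is bounded below. Thus $\tau$ runs around a small circle $\mathcal C$ in one direction.

If $M(t)$ has a limit as $t\to\infty$, a limit of time translates of the solution is a uniform rotation. In that rotation $\tau$ describes a great circle, which contradicts $c>0$.

Otherwise, $M(t)$ is periodic and encircles a principal axis $e$. With $R$ the half-turn about $e$, there is $t_1$ such that $M(t+t_1)=RM(t)$. The unit vector $R\tau(t+t_1)$ solves the same linear equation as $\tau(t)$ and is perpendicular to $M(t)$. It is therefore obtained by rotating $\tau(t)$ about $M(t)$ through a constant angle $\Theta$. Iteration shows that $\tau(t+2kt_1)$ is obtained by rotating $\tau(t)$ through $2k\Theta$.

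If $\Theta\notin\pi\mathbb Z$, the mean of these vectors over $k$ is zero, again contradicting $c>0$.

If $\Theta\in\pi\mathbb Z$, then $\tau(t+t_1)=\pm R\tau(t)$. The map $\pm R$ preserves $\mathcal C$ and its direction of travel, and it fixes $v$. The map $-R$ is a reflection and would reverse that direction. Hence $Rv=v$, and $v$ is parallel to $e$.

In space, the axis $e$ precesses about the angular momentum at a rate of at least $|M|/I_3$, where $I_3$ is the largest principal moment (Landau and Lifshitz, 1976, §37). In Eq. (4), $\tau$ represents a direction fixed in space and perpendicular to the angular momentum. Thus $e\cdot\tau=0$ at some time, which contradicts $c>0$. ∎

## References

Agrachev, A., Baryshnikov, Yu., Sarychev, A., 2016. Ensemble controllability by Lie algebraic methods. arXiv:1603.07133.

Agrachev, A., Sachkov, Yu., 2004. *Control Theory from the Geometric Viewpoint*. Springer.

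Ambrosio, L., Gigli, N., Savaré, G., 2008. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Bierstone, E., Milman, P., 1988. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.

Bonnard, B., 1981. Contrôlabilité des systèmes non linéaires. *C. R. Acad. Sci. Paris* 292.

Caillau, J.-B., Dell'Elce, L., Herasimenka, A., Pomet, J.-B., 2024. On the controllability of nonlinear systems with a periodic drift. arXiv:2403.04718.

Crouch, P. E., 1984. Spacecraft attitude control and stabilization: applications of geometric control theory to rigid body models. *IEEE Trans. Automat. Control* 29.

Isobe, S., Masaki, K., Fukii, S., et al., n.d. Formation flying design for multi-deorbit using laser ablation. JAXA Repository, AA2230027054.

Isobe, S., Yoshimura, Y., Hanada, T., Itaya, Y., Fukushima, T., 2026a. Formation keeping control for deorbiting an uncooperative satellite by laser ablation. arXiv:2609.27838.

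Isobe, S., Yoshimura, Y., Hanada, T., Itaya, Y., Fukushima, T., 2026b. Adaptive relative orbit control considering laser ablation uncertainty. arXiv:2608.16173.

Kumar, Y., Srikant, S., Chatterjee, D., 2018. Optimal multiplexing of sparse controllers for linear systems. arXiv:1811.01150.

Landau, L. D., Lifshitz, E. M., 1976. *Mechanics*, 3rd ed. Pergamon.

Lian, K.-Y., Wang, L.-S., Fu, L.-C., 1994. Controllability of spacecraft systems in a central gravitational field. *IEEE Trans. Automat. Control* 39.

Liedahl, D. A., Rubenchik, A., Libby, S. B., et al., 2013. Pulsed laser interactions with space debris: target shape effects. arXiv:1305.3659.

Lobry, C., 1974. Controllability of nonlinear systems on compact manifolds. *SIAM J. Control* 12.

Marcus, C. L., Dono Perez, A., Zanetti, R., 2024. Guidance and control for laser-based non-cooperative target detumbling. AAS 24-143.

Sakai, D., et al., 2022. Contactless attitude control of an uncooperative satellite by laser ablation. *Acta Astronautica* 196.

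van der Schaft, A. J., 1982. Controllability and observability for affine nonlinear Hamiltonian systems. *IEEE Trans. Automat. Control* 27.

Vetrisano, M., Colombo, C., Vasile, M., 2016. Asteroid rotation and orbit control via laser ablation. *Adv. Space Res.* 57.

Wang, Q.-M., 1987. Isoparametric functions on Riemannian manifolds. I. *Math. Ann.* 277.
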